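\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\def\e{\epsilon}
\def\R{\mathbb R}
\def\P{\mathcal P}
\def\D{\mathcal D}
\DeclareMathOperator{\res}{res}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{corollary}[theo]{Corollary}
\newtheorem{definition}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Universality of Prony varieties and error sets]{Topological universality of Prony varieties and of error sets for near-colliding nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spike train $F(x)=\sum_{j=1}^d a_j\delta(x-x_j)$ is to be recovered from its first $2d$ moments, each known up to an error $\e$. Its error set consists of all $d$-node signals whose moments are this close to those of $F$. If the nodes form a cluster of size $h$ and $\e\lesssim h^{2d-1}$, this set is known to be a curvilinear box, stretched along the Prony varieties of $F$.

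We show that above this noise level it can be as complicated as an arbitrary finite connected two-dimensional complex $K$. There is $k=k(K)$ such that, for all large $d$, for an open set of cluster shapes, and for $\e=h^{2d-k-1/2}$ with $h$ small, the component of the error set containing $F$ is homotopy equivalent to $K$. The same holds for the $k$-dimensional Prony variety of $F$, and for all iterated suspensions of $K$.

Consequently, every finitely presented group is the fundamental group of an error set of a single cluster on the line, and no algorithm decides whether this group is trivial.
\end{abstract}

\maketitle

\section{Introduction}

Recovering finitely many point masses from inexact moments amounts to solving the Prony system with a perturbed right-hand side. The difficult case, which underlies super-resolution, is that of nearly colliding nodes. Akinshin, Goldman and Yomdin \cite{AGY} proposed to study it through the shape of the set of all reconstructions allowed by the noise. They described this set for a cluster of $d$ nodes of size $h$, when the noise is at most of order $h^{2d-1}$. They left larger noise open, and pointed to their Prony varieties as the objects relevant to it.

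The purpose of this paper is to find out how complicated these sets become once the noise exceeds that level.

\subsection{Setting of the problem}

A signal with $d$ nodes is a measure $F(x)=\sum_{j=1}^d a_j\delta(x-x_j)$, and its moments are $m_i(F)=\sum_j a_jx_j^i$. As in \cite{AGY}, the space of signals is
$$
\P_d=\{(a,x)\in\R^d\times\R^d:\ x_1<\dots<x_d,\ \ a_j\neq0\ \text{for all } j\}.
$$
Its connected components $\P^\sigma$ are indexed by the sign patterns $\sigma\in\{+,-\}^d$ of the amplitudes.

\begin{definition}
The error set of $F\in\P_d$ at the noise level $\e$ is
$$
E_\e(F)=\{F'\in\P_d:\ |m_i(F')-m_i(F)|\le\e,\ \ i=0,\dots,2d-1\}.
$$
Its connected component containing $F$ is denoted by $E^0_\e(F)$.
\end{definition}

\begin{definition}
For $q\le 2d-1$ and $\mu\in\R^{q+1}$, the Prony variety $S_q(\mu)\subset\P_d$ is the set of solutions of
\begin{equation}\label{eq:prony}
\sum_{j=1}^d a_jx_j^i=\mu_i,\qquad i=0,\dots,q .
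\end{equation}
We put $S_q^\sigma(\mu)=S_q(\mu)\cap\P^\sigma$. If $\mu_i=m_i(F)$, the component of $S_q(\mu)$ containing $F$ is denoted by $S_q^0(F)$.
\end{definition}

A nonempty $S_q(\mu)$ is a smooth manifold of dimension $2d-1-q$.

\subsection{Normalization}

Fix a model signal $G=(a,x)\in\P_d$ and put $G_h=(a,hx)$. For small $h$ this is a regular cluster in the sense of \cite{AGY}. Its size is proportional to $h$, and its regularity constants do not depend on $h$. Dividing the nodes by $h$ identifies $E_\e(G_h)$ with
\begin{equation}\label{eq:box}
\{G'\in\P_d:\ |m_i(G')-m_i(G)|\le \e h^{-i},\ \ i=0,\dots,2d-1\}.
\end{equation}
By \cite{AGY}, this set is diffeomorphic to a box if $\e\le Rh^{2d-1}$, where $R=R(G)>0$. For $\e=h^{q+1/2}$, the first $q+1$ bounds in \eqref{eq:box} tend to zero with $h$, and the others tend to infinity. Thus the set approaches a Prony variety.

\subsection{Sketch of the main results}

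Let $K$ be a finite connected simplicial complex of dimension at most two, or an iterated suspension of such a complex.

\begin{enumerate}
\item {\it There is $k=k(K)$ such that, for every large $d$ and for $q=2d-1-k$, the manifold $S_q^0(G)$ is homotopy equivalent to $K$ for an open set of signals $G\in\P_d$ (Theorem \ref{thm:main}).}

\item {\it For these $G$, for all small $h$, and for $\e=h^{2d-k-1/2}$, the component $E^0_\e(G_h)$ is homotopy equivalent to $K$ as well (Theorem \ref{thm:main}).}

Since $k$ does not depend on $d$, the noise exponent stays within a bounded distance of the exponent $2d-1$, at which the error set is still a box.

\item {\it Every finitely presented group is the fundamental group of such a component. Every finitely generated abelian group is its homology in any prescribed positive degree (Corollary \ref{cor:groups}).}

\item {\it No algorithm decides, from rational $F$ and $\e$, whether $E_\e^0(F)$ is simply connected (Corollary \ref{cor:undec}).}
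\end{enumerate}

\subsection{Organization of the text}

Section \ref{sec:related} discusses earlier work and the scope of the results. In Section \ref{sec:negative} we reduce a Prony variety to the set of admissible positions of its negative nodes, and express this set as a superlevel set of an energy. In Section \ref{sec:encode} we build an energy from a given complex, and in Section \ref{sec:topology} we compute the homotopy type of its superlevel set. The main results are proved in Section \ref{sec:main}. Two technical lemmas are proved in the appendices.

\section{Related work and discussion}\label{sec:related}

\subsection{Error amplification}

Sharp error bounds for clustered nodes at small noise are given in \cite{AGY,BGY}, and Prony's method attains them at fixed bandwidth \cite{KDB}. Paths with fixed low moments also give the statistical lower bounds of \cite{WLJC}. These results measure the size of the set of possible reconstructions. Our subject is its shape, in the range where the inverse function theorem no longer applies.

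\subsection{Vandermonde and Prony varieties}

If the amplitudes in \eqref{eq:prony} are fixed and positive, one obtains a Vandermonde variety. By the work of Arnold, Givental and Kostov \cite{Arn,Giv,Kos}, its intersection with the chamber $x_1\le\dots\le x_d$ is empty or contractible.

Goldman, Salman and Yomdin \cite{GSY} began the topological study of Prony varieties, expecting them to share important properties of Vandermonde varieties. They allow zero amplitudes. They proved that the resulting variety is topologically trivial for $q\le d-1$, identified it with an affine section of the set of hyperbolic polynomials for $q\ge d$, and described it completely for $d=2$. Our $S_q(\mu)$ is the part of their variety lying in the signal space of \cite{AGY}. Theorem \ref{thm:main} shows that there is no contractibility theorem for its components.

\subsection{Methods and scope}

The model for our statement is Mn\"ev's universality theorem \cite{Mnev}; see also \cite{Vakil}. There the desired space is encoded in a system of equations. Here the equations \eqref{eq:prony} are fixed, and the complex has to be encoded in their right-hand side. Several ingredients are classical. Sign classes of exponential sums are studied in \cite{Braess}. The quadratic form of Section \ref{sec:energy} is given by a Loewner matrix, and Lemma \ref{lem:measure} solves a boundary interpolation problem of Pick type; see \cite{Don}.

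Negative amplitudes are necessary: for a positive $F$, the set $E^0_\e(F)$ is convex in the moment coordinates, by Section \ref{sec:facts}. In our examples their number depends only on $K$. We do not estimate the separation or the amplitude ratios of the model signals, which depend on $K$ and $d$. We also leave open whether every finite connected complex of dimension three or more occurs.

\section{Prony varieties and their negative nodes}\label{sec:negative}

\subsection{Classical facts}\label{sec:facts}

We view $\mu\in\R^{j+1}$ as the functional $t^i\mapsto\mu_i$ on polynomials of degree at most $j$. Signals act on polynomials in the same way. The Prony mapping $PM=(m_0,\dots,m_{2d-1})$ is a diffeomorphism of $\P_d$ onto an open set.

For an open interval $I$, let $C_j(I)\subset\R^{j+1}$ be the interior of the convex cone generated by the evaluations $\delta_x$, $x\in I$. The condition $\nu\in C_j(I)$ is open in $\nu$ and in the endpoints of $I$, and truncation maps $C_{j+1}(I)$ onto $C_j(I)$. We use two facts from moment theory \cite{KS}.
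\begin{itemize}
\item (Gauss quadrature.) $PM$ maps the positive signals with exactly $L$ nodes, all in $I$, homeomorphically onto $C_{2L-1}(I)$.
\item (Stieltjes conditions.) We have $\nu\in C_j(z,\infty)$ if and only if the quadratic forms $\nu(p^2)$, $2\deg p\le j$, and $\nu((t-z)p^2)$, $2\deg p+1\le j$, are positive definite.
\end{itemize}

We also use Hardt's theorem \cite[Theorem 9.3.2]{BCR}. The target of a continuous semialgebraic map splits into finitely many semialgebraic sets, over each of which the map is a trivial fibration, compatibly with finitely many given semialgebraic subsets of the source. In particular, if $\psi$ is a continuous semialgebraic function on $O$, then the inclusions of $\{\psi<s\}$ and $\{\psi\le s\}$ into $O$ are homotopy equivalences for all large $s$.

\subsection{Elimination of the positive nodes}

\begin{definition}
For $\mu\in\R^{2N+1}$ and $n<N$, let $X_n(\mu)$ be the set of all $z_1<\dots<z_n$ such that $\mu(p^2)>0$ for every nonzero polynomial $p$ of degree at most $N$ vanishing at $z_1,\dots,z_n$.
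\end{definition}

\begin{proposition}\label{prop:elim}
Let $\mathcal B\subset\R^{2N+1}$ be an open box. Put $k=2n(N+2)$, let $d\ge n(N+2)+N+1$, and let $q=2d-1-k$. There are a sign pattern $\sigma$ with $n$ minuses and a nonempty open set of $\mu\in\R^{q+1}$ with the following property. The truncation $\mu'=(\mu_0,\dots,\mu_{2N})$ lies in $\mathcal B$, and the map $S_q^\sigma(\mu)\to X_n(\mu')$ recording the negative nodes is a homotopy equivalence.
\end{proposition}

\begin{proof}
Let $\sigma_0$ consist of $n$ blocks, each made of $N+1$ pluses followed by a minus. For $H\in\P^{\sigma_0}$ let $z_1<\dots<z_n$ be its negative nodes. For $\mu\in\R^{j+1}$ put
$$
O_j(\mu)=\{H\in\P^{\sigma_0}:\ \mu-H\in C_j(z_n,\infty)\}.
$$

Take first $j=2N$. Let $I_0,\dots,I_n$ be the intervals into which $z$ cuts the line. As coordinates of $H$ use $z$, the negative amplitudes, and the moments of orders $0,\dots,2N+1$ of each positive block. By Gauss quadrature, $O_{2N}(\mu)$ becomes an open set with convex fibers over $z$. The fiber is nonempty exactly when
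$$
\mu\in\sum_{i=0}^n C_{2N}(I_i)-\sum_{i=1}^n\R_{>0}\,\delta_{z_i}.
$$
The right-hand side is an open convex cone, so it consists of the functionals that are positive on all nonzero elements of its dual cone. The dual cone consists of the nonnegative polynomials of degree at most $2N$ vanishing at $z$. These are the sums of squares of polynomials of degree at most $N$ vanishing at $z$. Hence $O_{2N}(\mu)$ projects onto $X_n(\mu)$. A partition of unity gives a section, and the fibers contract linearly to it. So the projection is a homotopy equivalence.

Now append a moment $s$ to $\mu\in\R^{j+1}$. In the Stieltjes conditions, $s$ enters only the last diagonal entry of one of the two matrices. Taking the Schur complement gives
$$
O_{j+1}(\mu,s)=\{H\in O_j(\mu):\ \psi(H)<s\}
$$
with $\psi$ continuous and semialgebraic. So $O_{j+1}(\mu,s)\subset O_j(\mu)$ is a homotopy equivalence for large $s$.

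Let $\mathcal M_j$ be the set of $\mu\in\R^{j+1}$ with $\mu'\in\mathcal B$ for which $O_j(\mu)\subset O_{2N}(\mu')$ is a homotopy equivalence. It is semialgebraic by Hardt's theorem. We have $\mathcal M_{2N}=\mathcal B$, and $\mathcal M_{j+1}$ contains a half-line over each point of $\mathcal M_j$. Thus every $\mathcal M_j$ has nonempty interior.

Finally, put $L=d-n(N+2)$, and let $\sigma$ be $\sigma_0$ followed by $L$ pluses. Then $q=2L-1$. By Gauss quadrature, forgetting the last $L$ nodes is a homeomorphism $S^\sigma_q(\mu)\to O_q(\mu)$.
\end{proof}

\subsection{A variational description}\label{sec:energy}

Fix $T>0$. A {\it datum} $\D$ consists of distinct real points $t_1,\dots,t_{N-1}$, positive weights $\rho_{t_j}$, a non-real point $\zeta$, and a complex number $\omega\ne0$. Put $\rho_\zeta=\omega^2/(2T)$ and $\rho_{\bar\zeta}=\overline{\rho_\zeta}$. Let $\Omega$ be the monic polynomial with the set of roots $\mathcal T=\{t_1,\dots,t_{N-1},\zeta,\bar\zeta\}$. Define $\mu_\D\in\R^{2N+1}$ by
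$$
\mu_\D(p)=\sum_{t\in\mathcal T}\frac{p(t)}{\rho_t\,\Omega'(t)^2}.
$$
The map $\D\mapsto\mu_\D$ is open, because the nodes and amplitudes of this conjugation-invariant signal are local coordinates for its first $2N+2$ moments.

For a function $f$ on $\mathcal T$ with $f(\bar t)=\overline{f(t)}$, define real numbers $\iota(f),\ell(f)$ by $\omega f(\zeta)=\iota(f)-\mathrm i\,\ell(f)$, and put
$$
\langle f,f\rangle_\D=\sum_j\rho_{t_j}f(t_j)^2+\frac{\iota(f)^2}{T},\qquad J_\D(f)=2\ell(f)-\langle f,f\rangle_\D .
$$
Write $Q_z(t)=\prod_{i=1}^n(t-z_i)$.

\begin{proposition}\label{prop:var}
Let $N>n$. There is a smooth symmetric function $\Phi_\D$ on $\R^n$ such that
$$
\Phi_\D(z)=\max_{\deg P<n}J_\D(P/Q_z)
$$
whenever no $z_i$ lies in $\mathcal T$. Moreover, $X_n(\mu_\D)=\{z_1<\dots<z_n:\ \Phi_\D(z)>T\}$.
\end{proposition}

\begin{proof}
On the real space of the above functions consider the form
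$$
[f,f]=\sum_{t\in\mathcal T}\rho_tf(t)^2=\langle f,f\rangle_\D-\ell(f)^2/T .
$$
It is nondegenerate and has exactly one negative square. The map $p\mapsto f_p$, $f_p(t)=p(t)/(\rho_t\Omega'(t))$, identifies the polynomials of degree at most $N$ with this space, and $\mu_\D(p^2)=[f_p,f_p]$.

Let $\mathcal V(z)$ be the orthogonal complement of $\{f_p:\ Q_z\mid p\}$ with respect to $[\cdot,\cdot]$. It has dimension $n$ and depends smoothly on $z$. If no $z_i$ lies in $\mathcal T$, then $\mathcal V(z)=\{P/Q_z:\ \deg P<n\}$. Indeed, $[f_p,P/Q_z]$ is then the sum of all residues of $pP/(Q_z\Omega)$, which is zero.

The form $\langle\cdot,\cdot\rangle_\D$ is positive definite on $\mathcal V(z)$. To see this, let $f\in\mathcal V(z)$ vanish at all $t_j$. Then $\operatorname{Re}\big(f(\zeta)p(\zeta)/\Omega'(\zeta)\big)=0$ for all multiples $p$ of $Q_z$. Here $p(\zeta)$ is arbitrary, so $f=0$.

Hence $\Phi_\D(z):=\max_{\mathcal V(z)}J_\D=\max_{\mathcal V(z)\setminus0}\ell(f)^2/\langle f,f\rangle_\D$ is smooth. It exceeds $T$ exactly when $\mathcal V(z)$ contains a vector with $[f,f]<0$. Since there is one negative square, this happens exactly when $[\cdot,\cdot]$ is positive definite on $\mathcal V(z)^\perp$.
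\end{proof}

\section{Encoding a simplicial complex}\label{sec:encode}

Fix integers $M>r\ge2$ and a simplicial complex $\Delta$ on $A=\{1,\dots,M\}$. Assume that $\Delta$ is {\it of type $r$}: it contains all sets of fewer than $r$ vertices, and no set of more than $r$ vertices.

The plan is as follows. We create $n+1$ short intervals, called {\it wells}, and a negative node gains energy only inside a well. There are $n$ negative nodes, so some wells are vacant. There is one well of depth $1$ for each vertex of $\Delta$. The other wells, called {\it detectors}, are too deep to be vacated. At the chosen energy level, fewer than $r$ vacancies are always allowed, and $r$ vacancies are borderline. The borderline cases are decided by small displacements of the nodes inside the detectors.

\subsection{Separating faces from non-faces}

For $V\subset A$ put
$$
\varphi_V(x)=\sum_{i\in A\setminus V,\ i\ne x}\frac1{x-i}.
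$$

\begin{lemma}\label{lem:sep}
Every real function on the $r$-element subsets $V\subset A$ is a constant plus a finite positive combination of functions $V\mapsto|\varphi_V(x)-\theta|$, with $x\in\R\setminus A$ and $\theta\in\R$.
\end{lemma}

\begin{proof}
Otherwise these combinations lie in a half-space. So there is $\nu\neq0$ with $\sum_V\nu_V=0$ and
$$
U_x(\theta):=\sum_V\nu_V|\varphi_V(x)-\theta|\le0\qquad\text{for all }x,\theta .
$$
Letting $\theta\to\pm\infty$ gives $\sum_V\nu_V\varphi_V(x)=0$ for all $x$. Hence $U_x$ has compact support, and $\sum_{V\not\ni i}\nu_V=0$ for every $i$. Also
$$
\int U_x(\theta)\,d\theta=\sum_V\nu_V\varphi_V(x)^2 .
$$
This is a nonpositive rational function of $x$ vanishing at infinity. Its coefficient at $(x-i)^{-2}$ is $\sum_{V\not\ni i}\nu_V=0$. A function of constant sign has no simple poles, so it vanishes identically, and $U_x\equiv0$. Choose $x$ at which the numbers $\varphi_V(x)$ are distinct. The slope of $U_x$ jumps by $2\nu_V$ at $\varphi_V(x)$. Thus $\nu=0$, a contradiction.
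\end{proof}

\subsection{Choice of the wells}\label{sec:constants}

Consider real rational functions $g(u)$ that vanish at infinity and have all their poles in $(-1,1)$. Put
$$
\res g=\lim_{u\to\infty}ug(u),\qquad I(g)=\lim_{S\to\infty}\int_{1<|u|<S}g\,du,\qquad (g,\tilde g)=\int_{|u|>1}g\tilde g\,du,
$$
and let $\|g\|^2=(g,g)$ and $\|g\|_*=\|g\|+|g(1)|+|g(-1)|$. With $C$ depending only on the number of poles, counted with multiplicity, we have
\begin{equation}\label{eq:tail}
|\res g|+|I(g)|\le C\|g\|,\qquad \Big|g(u)-\frac{\res g}{u}\Big|\le\frac{C\|g\|}{|u|^2}\quad(u\in\mathbb C,\ |u|\ge\tfrac32).
\end{equation}
Indeed, the monic denominator of $g$ is bounded above and below in modulus on $[2,3]$ and on the circle $|u|=3/2$. All norms of the numerator are equivalent, so $|g|\le C\|g\|$ on that circle. The maximum principle then gives \eqref{eq:tail}.

For a parameter $\eta>0$ define the {\it gain}
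$$
\gamma(g;\varphi)=2\eta-2\varphi\res g-2\eta I(g)-\eta\|g\|^2 .
$$
For $g^w(u)=w/(u-w)$, $|w|<1$, it equals
$$
\gamma(g^w;\varphi)=-2\varphi w+2\eta\Big(1-w\log\frac{1+w}{1-w}-\frac{w^2}{1-w^2}\Big).
$$
This is strictly concave in $w$ and tends to $-\infty$ as $w\to\pm1$. Let $\gamma^*(\varphi)>0$ be its maximum, attained at $w^*(\varphi)$. As $\eta\to0$, we have $\gamma^*(\varphi)\to2|\varphi|$.

We make the following choices, in this order.

(a) Apply Lemma \ref{lem:sep} to the function equal to $1$ on faces and to $-1$ on non-faces. Approximate the coefficients by rationals, clear denominators, and fix a small $\eta$. This gives a finite list of pairs $(x_b,\theta_b)$, with repetitions, and numbers $\tau\in\R$, $\beta>0$, with the following property. For $|V|=r$, the sum $\sum_b\gamma^*(\varphi_V(x_b)-\theta_b)$ is greater than $\tau+5\beta$ if $V\in\Delta$, and less than $\tau-5\beta$ if $V\notin\Delta$.

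(b) Choose $C_0$ greater than all $|\varphi_V(x_b)-\theta_b|$ and all $|\varphi_V(i)|$, for $V\subset A$ and $i\in A$. By \eqref{eq:tail}, there is $C_1$ with $\gamma(g;\varphi)\le C_1$ whenever $|\varphi|\le C_0$ and $g$ has at most $r$ poles.

(c) Choose $w_0\in(0,1)$ with $|w^*(\varphi)|<w_0$ for $|\varphi|\le C_0$, and with
\begin{equation}\label{eq:w0}
(|\tau|/\beta+4)\log(1/w_0)<1 .
\end{equation}
Let $C_2$ bound $|\gamma(g^w;\varphi)|$ for $|w|\le w_0$ and $|\varphi|\le C_0$.

(d) Choose an integer $\lambda$ with
\begin{equation}\label{eq:lambda}
\lambda\beta>(M+r)(C_1+C_2).
\end{equation}
Repeat the list $\lambda$ times, and move its points slightly to make them distinct. The resulting pairs $(y_a,\theta_a)$, $a\in B$, describe the detectors.

For $a\in A$ put $y_a=a$ and $\theta_a=0$. For $a\in A\cup B$ write $\varphi_{a,V}=\varphi_V(y_a)-\theta_a$. If the points were moved little enough, then $|\varphi_{a,V}|\le C_0$, and for $|V|=r$
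\begin{equation}\label{eq:gap}
\sum_{a\in B}\gamma^*(\varphi_{a,V})\quad
\begin{cases}>\lambda(\tau+4\beta),&V\in\Delta,\\ <\lambda(\tau-4\beta),&V\notin\Delta.\end{cases}
\end{equation}
The depths are $D_a=1$ for $a\in A$ and $D_a=r+1$ for $a\in B$. Put
$$
n=|A|+|B|-1,\qquad T_0=\sum_aD_a-r,\qquad \kappa_a=-\theta_a-\sum_{b\in B,\ b\ne a}\frac{D_b}{y_a-y_b}.
$$

\subsection{The measure}

Let $\mathcal W$ be the space of real rational functions $v=O(t^{-2})$ whose poles lie among the $y_a$ and have order at most three. Denote by $v_{a,j}$ the coefficient of $(t-y_a)^{-j}$ in $v$.

\begin{lemma}\label{lem:measure}
There are $s_0>0$ and a bounded piecewise continuous function $\rho$ on $\R$ with the following properties. It equals $\eta(t-y_a)^2/D_a^2$ for $|t-y_a|<s_0$, it is bounded below by a positive constant elsewhere, and
\begin{equation}\label{eq:measure}
\mathrm{p.v.}\!\int v\rho\,dt=\Lambda(v):=\sum_a\Big(\frac{v_{a,2}}{D_a}+\frac{\kappa_av_{a,3}}{D_a^2}\Big),\qquad v\in\mathcal W .
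\end{equation}
\end{lemma}

\begin{proof}
Let $v\in\mathcal W$ be nonzero and nonnegative. Then all $v_{a,3}=0$ and all $v_{a,2}\ge0$. Some $v_{a,2}$ is positive, since $v$ cannot have only simple poles. So $\Lambda(v)>0$.

By duality, $\Lambda$ is interior to the cone generated by the evaluations at points other than the $y_a$. It is then interior to the cone generated by finitely many of them, and also to the cone generated by the integrals over short intervals around these finitely many points.

Let $\rho_s$ equal $\eta(t-y_a)^2/D_a^2$ for $|t-y_a|<s$, and $s^3$ elsewhere. Then $\mathrm{p.v.}\int v\rho_s=O(s)$ on $\mathcal W$. For a small $s=s_0$, we obtain \eqref{eq:measure} by adding to $\rho_s$ a positive combination of the indicators of those short intervals.
\end{proof}

\subsection{The energy and its expansion}

Let $\alpha>0$ be small. The wells are $W_a=(y_a-\alpha,y_a+\alpha)$, and $W$ is their union. The {\it core} of $W_a$ is $(y_a-\alpha w_0,y_a+\alpha w_0)$. Put $T=T_0+\alpha\lambda\tau$.

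We use a continuous analogue of a datum. For a real rational function $f$ with real poles, define $\iota(f)-\mathrm i\,\ell(f)=\alpha^{-1}f(\mathrm i/\alpha)$ and
$$
\langle f,f\rangle=\int_{\R\setminus W}f^2\rho\,dt+\frac{\iota(f)^2}{T},\qquad J(f)=2\ell(f)-\langle f,f\rangle .
$$
For $z\in[-\infty,\infty]^n$, let $\mathcal R(z)$ be the space of proper fractions with denominator $\prod_{z_i\in W}(t-z_i)$. Put
$$
\Phi(z)=\max_{f\in\mathcal R(z)}J(f),\qquad e(z)=\frac{\Phi(z)-T}{\alpha\lambda\beta}.
$$
The function $\Phi\ge0$ depends only on the coordinates lying in $W$, and is smooth in them. It does not decrease when further coordinates are placed in $W$.

Let $f$ vanish at infinity and have all its poles in $W$. It has a unique representation
$$
f=\sum_af_a,\qquad f_a(t)=D_a\,\frac{c_a+g_a(u)}{t-y_a},\qquad u=\frac{t-y_a}{\alpha},
$$
where $f_a$ is its polar part in $W_a$, $c_a\in\R$, and $g_a$ is as in Section \ref{sec:constants}. If $f_a$ has a single simple pole at $y_a+\alpha w$, then $g_a=c_ag^w$. Put
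$$
|f|=\sum_a(|c_a|+\|g_a\|),\qquad \varphi_a(c)=\kappa_ac_a+\sum_{b\ne a}\frac{D_bc_b}{y_a-y_b}.
$$
If $c$ is the indicator of the complement of a set $V\subset A$, then $\varphi_a(c)=\varphi_{a,V}$ for all $a\notin V$.

From now on, $O(\cdot)$ and $o(\cdot)$ refer to $\alpha\to0$. They are uniform in $z$, and may depend on everything chosen before $\alpha$.

\begin{lemma}\label{lem:exp}
Let $f,\tilde f$ be as above, with at most $2n$ poles each. Then
\begin{equation}\label{eq:exp}
\ell(\tilde f)-\langle f,\tilde f\rangle=\sum_aD_a(1-c_a)\tilde c_a+\alpha\sum_a\Gamma_a+O\big(\alpha^2|\log\alpha|\,(1+|f|)\,|\tilde f|\big),
\end{equation}
where
$$
\Gamma_a=2\eta c_a\tilde c_a-\varphi_a(c)\res\tilde g_a-\varphi_a(\tilde c)\res g_a-\eta c_aI(\tilde g_a)-\eta\tilde c_aI(g_a)-\eta(g_a,\tilde g_a).
$$
If $\tilde f=\tilde f_a$, with $\tilde c_a=0$ and $\tilde g_a=ug_a'$, then $|\tilde f|$ in the remainder may be replaced by $\|g_a\|_*$.
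\end{lemma}

The proof is given in Appendix \ref{app:exp}.

\section{The topology of the set of negative nodes}\label{sec:topology}

\subsection{A combinatorial model}

Let $Z=\{z\in\R^n:\ z_1\le\dots\le z_n\}$. Let $V(z)\subset A\cup B$ be the set of wells containing no coordinate of $z$. It is never empty. Put
$$
Y'=\{z\in Z:\ V(z)\in\Delta\}.
$$
For a nonempty face $V\in\Delta$, let $Y_V$ consist of those $z\in Z$ for which one can select a coordinate $y_a+\alpha w_a$ in the core of each well $a\notin V$, subject, if $|V|=r$, to
\begin{equation}\label{eq:select}
\sum_{a\in B}\gamma(g^{w_a};\varphi_{a,V})>\lambda(\tau-\beta).
\end{equation}
Put $Y=\bigcup_VY_V$. The sets $Y\subset Y'$ are open in $Z$.

\begin{lemma}\label{lem:model}
The inclusion $Y\subset Y'$ is a homotopy equivalence, and both sets are homotopy equivalent to $\Delta$.
\end{lemma}

\begin{proof}
Give the set of nonempty faces of $\Delta$ the topology with the basic open sets $\{V':V'\subset V\}$. We use McCord's results \cite{McC}: this finite space is weakly equivalent to $\Delta$, and a continuous map into it is a weak equivalence if the preimage of every basic open set is contractible.

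The map $z\mapsto V(z)$ is continuous on $Y'$, with the preimages $Y'_V=\{z:V(z)\subset V\}$. Open subsets of $Z$ have the homotopy type of CW complexes. So it suffices to contract $Y'_V$ and $Y\cap Y'_V$.

To {\it collapse} a well to a point of its core means the following. Take a continuous nondecreasing map of $\R$ which sends the well to that point and is the identity outside the doubled well. Apply to all coordinates the linear homotopy from the identity to this map. The homotopy preserves $Z$, and it maps each well and each core into itself.

First collapse each well $a\in A\setminus V$ to $y_a$. Then collapse each well $a\in B$ to $y_a+\alpha w^*(\varphi_{a,V})$. This deforms $Y'_V$, within itself, into the set $Z_V$ of configurations containing these $n+1-|V|$ points. The set $Z_V$ is homeomorphic to a closed chamber in $\R^{|V|-1}$, so it is contractible. By \eqref{eq:gap}, it lies in $Y_V$.

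It remains to see that the deformation keeps $Y\cap Y_V'$ in $Y$. Let $z\in Y_{V'}\cap Y'_V$. The first stage keeps $z$ in $Y_{V'}$, and after it $z$ meets all cores outside $V\cap V'$. If $|V\cap V'|<r$, the second stage keeps $z$ in $Y_{V\cap V'}$. Otherwise $V'=V$, and by concavity the second stage does not decrease the sum in \eqref{eq:select}.
\end{proof}

\subsection{Superlevel sets of the energy}

For $w_0\le s\le1$, let $\psi_s:\R\to\R$ be the map $t\mapsto y_a+s(t-y_a)$ on each $W_a$, the identity outside the doubled wells, and linear in between. It acts on $Z$ coordinatewise.

\begin{proposition}\label{prop:levels}
If $\alpha$ is small enough, then:
\begin{enumerate}
\item $e(z)\ge-3$ implies $V(z)\in\Delta$.
\item $e>-2$ on $Y$.
\item If $z\in Z$ and $e(z)>1$, then $e(\psi_sz)>0$ for $w_0\le s\le1$, and $\psi_{w_0}z\in Y$.
\item If $|e(z)|\le3$, then $\partial_i\Phi(z)\ne0$ for some $i$ with $z_i\in W$.
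\end{enumerate}
\end{proposition}

\begin{proof}
Write $\gamma_a$ for $\Gamma_a$ with $\tilde f=f$. Lemma \ref{lem:exp} gives
\begin{equation}\label{eq:J}
J(f)=\sum_aD_a(2c_a-c_a^2)+\alpha\sum_a\gamma_a+O\big(\alpha^2|\log\alpha|(1+|f|^2)\big).
\end{equation}

{\it Step 1: statement (2).} For $z\in Y_V$, take $c_a=1$ and $g_a=g^{w_a}$ for $a\notin V$, and $f_a=0$ for $a\in V$. If $|V|<r$, then $J(f)\ge T_0+1-O(\alpha)$. If $|V|=r$, then
$$
J(f)\ge T_0+\alpha\big(\lambda(\tau-\beta)-MC_2\big)-o(\alpha).
$$
In both cases $e(z)>-2$, by \eqref{eq:lambda}.

{\it Step 2: upper bounds.} From now on $f$ is the maximizer in $\mathcal R(z)$. By \eqref{eq:tail}, $\gamma_a\le O(|c|^2)-\frac\eta2\|g_a\|^2$. So \eqref{eq:J} gives
\begin{equation}\label{eq:upper}
\Phi(z)\le\sum_{a\notin V(z)}\Big(D_a-\frac12(1-c_a)^2-\frac{\eta\alpha}4\|g_a\|^2\Big)+O(\alpha).
\end{equation}
In particular, we always have $|c|=O(1)$ and $|f|=O(\alpha^{-1/2})$.

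Suppose that $e(z)\ge-3$, and let $V=V(z)$. By \eqref{eq:upper}, $\sum_{a\in V}D_a\le r$. Thus $V\subset A$ and $|V|\le r$. If $|V|<r$, then $V\in\Delta$. If $|V|=r$, then \eqref{eq:upper} gives $\|g_a\|=O(1)$ and $c_a=1+o(1)$ for $a\notin V$. Hence
\begin{equation}\label{eq:upper2}
\Phi(z)\le T_0+\alpha\sum_{a\notin V}\gamma(g_a;\varphi_{a,V})+o(\alpha).
\end{equation}
Here $n+1-r$ wells are occupied. So each contains at most $r$ coordinates, and fewer than $r$ of them contain more than one. Every term of the sum is therefore at most $C_1$. A well with a single coordinate $y_a+\alpha w_a$ contributes $\gamma(g^{w_a};\varphi_{a,V})+o(1)$. Thus the sum is at most
$$
\sum_{a\in B}\gamma^*(\varphi_{a,V})+(M+r)C_1+o(1).
$$
By \eqref{eq:lambda} and \eqref{eq:gap}, $V\in\Delta$. This proves (1).

The same estimate gives the following implication:
\begin{equation}\label{eq:cores}
\text{if $e(z)>0$ and all the coordinates in $W$ lie in cores, then $z\in Y_{V(z)}$.}
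\end{equation}
This is clear for $|V|<r$. For $|V|=r$, select any coordinate in each occupied well. The sum in \eqref{eq:upper2} exceeds the left side of \eqref{eq:select} by at most $MC_1+r(C_1+C_2)+o(1)<\lambda\beta$, so \eqref{eq:select} holds.

{\it Step 3: contraction of a well.} Let $\dot\Phi_a$ be the derivative of $\Phi$ with respect to $\log(1/s)$, at $s=1$, when the coordinates in $W_a$ are contracted towards $y_a$ by the factor $s$. Replacing $g_a(u)$ by $g_a(u/s)$ gives a competitor for the contracted configuration, which is optimal at $s=1$. Therefore $\dot\Phi_a=2\ell(\tilde f)-2\langle f,\tilde f\rangle$, with $\tilde f$ as in the last sentence of Lemma \ref{lem:exp}. We have $\res(ug')=-\res g$, and integration by parts gives
$$
I(ug')=-I(g)-g(1)-g(-1),\qquad 2(g,ug')=-\|g\|^2-g(1)^2-g(-1)^2 .
$$
Since $|f|=O(\alpha^{-1/2})$, we obtain
\begin{equation}\label{eq:virial}
\dot\Phi_a/\alpha=\eta(c_a+g_a(1))^2+\eta(c_a+g_a(-1))^2-\gamma_a+o(1)\|g_a\|_* .
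\end{equation}

Assume for the rest of this step that
\begin{equation}\label{eq:case}
|e(z)|\le3\qquad\text{and}\qquad\sum_a\dot\Phi_a\le0 .
\end{equation}
The right side of \eqref{eq:virial} is at least $\frac\eta6\|g_a\|_*^2-O(1)$. So $\|g_a\|_*=O(1)$ for all $a$.

By optimality, the left side of \eqref{eq:exp} vanishes for every $\tilde f\in\mathcal R(z)$. Apply this to $\tilde f=f_a$, and to $\tilde f=D_ag_a(u)/\alpha$, for which $\tilde c_a=\res g_a$ and $\tilde g_a=ug_a-\res g_a$. We get
$$
(1-c_a)c_a=O(\alpha),\qquad(1-c_a)\res g_a=O(\alpha).
$$
Now let $V=\{a:\ c_a<1/2\}$. For $a\notin V$ we have $c_a=1+O(\alpha)$. For $a\in V$, both $c_a$ and $\res g_a$ are $O(\alpha)$. In the latter case $\gamma_a=-\eta\|g_a\|^2+o(1)$, and the test $\tilde f=f_a$ gives more precisely $D_ac_a=\alpha\eta\|g_a\|^2+o(\alpha)$.

By \eqref{eq:J}, $\Phi(z)=\sum_{a\notin V}D_a+O(\alpha)$. Since $|e(z)|\le3$, this forces $V\subset A$ and $|V|=r$. Substituting into \eqref{eq:J} and \eqref{eq:virial}, we find
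\begin{gather}
\Phi(z)=T_0+\alpha\sum_{a\notin V}\gamma(g_a;\varphi_{a,V})+\alpha\eta\sum_{a\in V}\|g_a\|^2+o(\alpha),\label{eq:value}\\
\dot\Phi_a/\alpha\ge\begin{cases}-\gamma(g_a;\varphi_{a,V})-o(1),&a\notin V,\\ \eta\|g_a\|^2-o(1),&a\in V.\end{cases}\label{eq:rate}
\end{gather}

{\it Step 4: statement (3).} Let $z^s$ be obtained from $z$ by applying $\psi_s$ only to the coordinates in $W$. Whenever $|e|\le3$, either $\sum_a\dot\Phi_a>0$, or \eqref{eq:value} and \eqref{eq:rate} give
$$
\sum_a\dot\Phi_a\ge-(\Phi-T_0)-o(\alpha)\ge-\alpha\lambda(|\tau|+4\beta).
$$
So in this range $e(z^s)$ decreases at a rate of at most $|\tau|/\beta+4$ with respect to $\log(1/s)$. By \eqref{eq:w0}, $e(z^s)>0$ for $w_0\le s\le 1$. By \eqref{eq:cores}, $z^{w_0}\in Y$. The configuration $\psi_sz$ contains all the coordinates of $z^s$ that lie in $W$, and (3) follows.

{\it Step 5: statement (4).} Suppose that $|e(z)|\le3$ and that all the indicated derivatives vanish. Then all $\dot\Phi_a=0$, so \eqref{eq:case} holds. By \eqref{eq:rate}, $\|g_a\|=o(1)$ for $a\in V$, and $\gamma(g_a;\varphi_{a,V})\ge-o(1)$ for $a\notin V$. The wells outside $V$ are occupied. So, as in Step 2, each of these gains is at most $C_1$, and fewer than $r$ wells contain several coordinates.

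Consider a detector with a single coordinate $y_a+\alpha w$. Since $\|g_a\|=O(1)$, the point $w$ stays away from $\pm1$. Apply \eqref{eq:exp} with $\tilde c=0$ and $\tilde g_a=c_a\partial_wg^w$. The equation $\partial_w\Phi=0$ becomes $\partial_w\gamma(g^w;\varphi_{a,V})=o(1)$. By concavity, the gain of this well is $\gamma^*(\varphi_{a,V})+o(1)$. Therefore \eqref{eq:value} gives
$$
\Big|\frac{\Phi(z)-T_0}{\alpha}-\sum_{a\in B}\gamma^*(\varphi_{a,V})\Big|\le(M+r)C_1+o(1)<\lambda\beta .
$$
By \eqref{eq:gap}, $|e(z)|>3$, a contradiction.
\end{proof}

\subsection{Passing to finitely many moments}

Fix $\alpha$ as in Proposition \ref{prop:levels}. For each large integer $\nu$, partition $[-\nu,\nu]\setminus W$ into intervals shorter than $1/\nu$. Let $\mathcal O_\nu$ be the open set of data $\D$ satisfying these conditions:
\begin{itemize}
\item there is one point $t_j$ in the interior of each interval;
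\item the ratio of $\rho_{t_j}$ to the integral of $\rho$ over that interval differs from $1$ by less than $1/\nu$;
\item $|\zeta-\mathrm i/\alpha|<1/\nu$ and $|\omega-1/\alpha|<1/\nu$.
\end{itemize}

\begin{lemma}\label{lem:disc}
Let $\D_\nu\in\mathcal O_\nu$ along a sequence $\nu\to\infty$. Then $\Phi_{\D_\nu}\to\Phi$ uniformly on $\R^n$. If $z^\nu\in\R^n$ tends to $z\in[-\infty,\infty]^n$, then $\Phi_{\D_\nu}(z^\nu)\to\Phi(z)$, and $\partial_i\Phi_{\D_\nu}(z^\nu)\to\partial_i\Phi(z)$ for each $i$ with $z_i\in W$.
\end{lemma}

The proof is given in Appendix \ref{app:disc}.

\begin{theo}\label{thm:X}
For every complex $\Delta$ of type $r$ there are $n<N$ and a nonempty open set of $\mu\in\R^{2N+1}$ for which $X_n(\mu)$ is homotopy equivalent to $\Delta$.
\end{theo}

\begin{proof}
Put $e_\D=(\Phi_\D-T)/(\alpha\lambda\beta)$. Let $\chi\ge0$ be a smooth compactly supported function on $\R$, equal to $1$ on $W$. For large $\nu$, every $\D\in\mathcal O_\nu$ satisfies $|e_\D-e|<1/4$, and
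$$
\sum_i\chi(z_i)\,(\partial_ie_\D(z))^2\ge1/\nu\qquad\text{whenever }|e_\D(z)|\le5/2 .
$$
Indeed, by Lemma \ref{lem:disc}, a limit of counterexamples to the last inequality would contradict Proposition \ref{prop:levels}(4). Fix such $\nu$ and $\D$, and put $X^c=\{z\in Z:\ e_\D(z)>c\}$.

The vector field with the components $\chi(z_i)\partial_ie_\D$ is complete. It commutes with permutations of the coordinates, so its flow preserves $Z$. The forward flow preserves every $X^c$, and it carries $X^{-5/2}$ into $X^2$ in bounded time. Hence the inclusions $X^2\subset X^0\subset X^{-5/2}$ are homotopy equivalences.

Statements (1)--(3) of Proposition \ref{prop:levels} give maps
$$
X^2\xrightarrow{\ \psi_{w_0}\ }Y\subset X^{-5/2}\subset Y' .
$$
The composition of the first two is homotopic to the inclusion through the maps $\psi_s$, so it is a homotopy equivalence. The composition of the last two is one by Lemma \ref{lem:model}. Thus the middle map has both a left and a right homotopy inverse, and $X^0\simeq Y\simeq\Delta$.

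By Proposition \ref{prop:var}, $X_n(\mu_\D)$ is the part of $X^0$ in the interior of $Z$. Since $X^0$ is a topological manifold with boundary, and this part is its interior, the two are homotopy equivalent. Finally, the moments $\mu_\D$ with $\D\in\mathcal O_\nu$ form an open set.
\end{proof}

\section{The topology of the error set of a cluster}\label{sec:main}

\begin{theo}[Universality]\label{thm:main}
Let $K$ be a finite connected simplicial complex of dimension at most two, or an iterated suspension of such a complex. There are integers $k$ and $d_0$ with the following property. For every $d\ge d_0$, and $q=2d-1-k$, there is a nonempty open set of signals $G\in\P_d$ such that:
\begin{enumerate}
\item $S^0_q(G)$ is homotopy equivalent to $K$.
\item For all sufficiently small $h$, and $\e=h^{q+1/2}$, the component $E^0_\e(G_h)$ is homotopy equivalent to $K$.
\end{enumerate}
\end{theo}

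\begin{proof}
We first replace $K$ by a complex of some type $r$. Let $\dim K\le2$. After attaching pendant edges, we may assume that $K$ has at least four vertices. As long as its graph is not complete, choose a path $u,v,w$ with $u,w$ non-adjacent, and add the edge $uw$ together with the triangle $uvw$. These elementary expansions preserve the homotopy type and end in a complex of type $3$.

Next let $\Delta$ be of type $r$, and consider its suspension with the poles $u,v$. For each $r$-set $V\notin\Delta$, add $V$ and $V\cup\{u\}$. Then, for each $V\subset A\setminus\{1\}$ with $|V|\le r-2$, in order of increasing size, add $V\cup\{u,v\}$ and $V\cup\{u,v,1\}$. These are again elementary expansions, and the result is of type $r+1$.

Theorem \ref{thm:X} and Proposition \ref{prop:elim} now provide $k$, $d_0$, a sign pattern $\sigma$, and a nonempty open set $\mathcal M\subset\R^{q+1}$ with $S_q^\sigma(\mu)\simeq K$ for $\mu\in\mathcal M$. Since $K$ is connected, $S_q^\sigma(\mu)$ is a component of $S_q(\mu)$. This proves (1) for all $G\in\P^\sigma$ whose first $q+1$ moments lie in $\mathcal M$.

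To prove (2), identify $\P^\sigma$, through $PM$, with an open semialgebraic set $O\subset\R^{q+1}\times\R^k$. For $(\mu,\xi)\in\R^{q+1}\times\R^k$ and $0<h<1$, put
$$
\Sigma(\mu,\xi,h)=\{\xi'\in\R^k:\ (\mu,\xi')\in O,\ \ |\xi'_i-\xi_i|\le h^{q+1/2-i}\ \text{ for } q<i<2d\}.
$$
This is the sublevel set, at the height $1/h$, of the continuous semialgebraic function $\max_i|\xi_i'-\xi_i|^{1/(i-q-1/2)}$ on $S_q^\sigma(\mu)$. So $\Sigma(\mu,\xi,h)\simeq K$ for $\mu\in\mathcal M$ and small $h$.

By Hardt's theorem, the family $\Sigma$ is trivial over each piece of a finite semialgebraic partition of $\R^{2d}\times(0,1)$. Let $\mathcal N$ be the union of the boundaries of the pieces in $\R^{2d}\times(0,1)$. Then $\dim\mathcal N\le2d$, and so $\dim(\overline{\mathcal N}\setminus\mathcal N)<2d$ by \cite[Proposition 2.8.13]{BCR}. Hence the points $G=(\mu,\xi)\in O$ with $\mu\in\mathcal M$ and $(\mu,\xi,0)\notin\overline{\mathcal N}$ form a nonempty open set. For such a $G$, the family is trivial over $U\times(0,h_0)$, for some neighborhood $U$ of $G$ and some $h_0>0$.

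By \eqref{eq:box}, the set $E_\e(G_h)\cap\P^\sigma$ is homeomorphic to the total space of the family over the box
$$
\{(\mu',\xi,h):\ |\mu'_i-\mu_i|\le h^{q+1/2-i},\ \ i=0,\dots,q\}.
$$
For small $h$ this box lies in $U\times(0,h_0)$. So $E_\e(G_h)\cap\P^\sigma$ is homeomorphic to the product of a box with $\Sigma(\mu,\xi,h)\simeq K$. In particular it is connected, and it equals $E_\e^0(G_h)$.
\end{proof}

\begin{corollary}\label{cor:groups}
Every finitely presented group is the fundamental group of $S_q^0(F)$ and of $E_\e^0(F)$, for some regular cluster $F$ and some $q$ and $\e$. For each $j\ge1$, every finitely generated abelian group is the $j$-th integral homology group of such sets.
\end{corollary}

\begin{proof}
Take for $K$ a triangulated presentation complex of the group. For the second statement, suspend it $j-1$ times.
\end{proof}

\begin{corollary}\label{cor:undec}
No algorithm decides, given a signal $F$ with rational nodes and amplitudes and a rational $\e>0$, whether $E_\e^0(F)$ is simply connected.
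\end{corollary}

\begin{proof}
Semialgebraic sets can be triangulated effectively \cite[Chapter 5]{BPR}. So a finite presentation of $\pi_1(E^0_\e(F))$ can be computed from $(F,\e)$. Given a finite presentation of a group, search through all rational pairs $(F,\e)$ and all sequences of Tietze transformations, until an isomorphism of this group with $\pi_1(E^0_\e(F))$ is found. The search stops, because in Theorem \ref{thm:main} we may take $G$ rational and $h$ the square of a rational number. An algorithm as in the statement would thus decide whether a finitely presented group is trivial. This is impossible by the Adian--Rabin theorem \cite{Rab}.
\end{proof}

\begin{remark}
The loops and cycles of these Prony varieties survive if amplitudes may vanish and nodes may pass through each other, as long as at most $n$ amplitudes are negative. Indeed, consider any such solution $(a,x)\in\R^d\times\R^d$ of \eqref{eq:prony}, and complete its negative nodes to $z\in Z$ by points outside $W$. Then $\mu(p^2)\ge0$ for all multiples $p$ of $Q_z$ of degree at most $N$. As in Proposition \ref{prop:var}, this gives $\Phi_\D(z)\ge T$, and so $V(z)\in\Delta$. Thus the weak equivalence from $S_q^\sigma(\mu)$ to the space of faces extends continuously to the larger solution set. The homotopy and homology groups of $K$ therefore inject into those of that set.
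\end{remark}

\appendix

\section{Expansion of the energy}\label{app:exp}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
We omit the factors $|f|$ and $|\tilde f|$ from the remainders. Expansion at infinity gives $\ell(f)=\sum_aD_ac_a+O(\alpha^2)$ and $\iota(f)=O(\alpha)$. It remains to compute the integrals of $f_a\tilde f_b\rho$ over $\R\setminus W$. Put $s=t-y_a$, and write
$$
f_a=D_a\Big(\frac{c_a}{s}+\frac{\alpha\res g_a}{s^2}\Big)+R_a .
$$
By \eqref{eq:tail}, $R_a=O(\alpha^2|s|^{-3})$ for $|s|\ge2\alpha$. By the Cauchy--Schwarz inequality, the integral of $|R_a|\rho$ over $\alpha<|s|<2\alpha$ is $O(\alpha^2)$. Since $\rho=O(s^2)$, its integral over $\R\setminus W$ is $O(\alpha^2|\log\alpha|)$.

{\it The case $a=b$.} On $\alpha<|s|<s_0$ the integrand is $\eta(c_a+g_a)(\tilde c_a+\tilde g_a)$. By \eqref{eq:tail}, this zone contributes
$$
2\eta(s_0-\alpha)c_a\tilde c_a+\eta\alpha\big(c_aI(\tilde g_a)+\tilde c_aI(g_a)+(g_a,\tilde g_a)\big)+O(\alpha^2).
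$$
On $|s|\ge s_0$ we may drop $R_a$ and $\tilde R_a$, and restore the other wells, at a cost of $O(\alpha^2)$. By \eqref{eq:measure}, the integrals of $D_a^2\rho/s^2$ and $D_a^2\rho/s^3$ over $|s|\ge s_0$ are $D_a-2\eta s_0$ and $\kappa_a$. So this zone contributes
$$
(D_a-2\eta s_0)c_a\tilde c_a+\alpha\kappa_a(c_a\res\tilde g_a+\tilde c_a\res g_a)+O(\alpha^2).
$$

{\it The case $a\ne b$.} Near $y_a$ the function $\tilde f_b$ is bounded. Away from $y_a$ we have $R_a=O(\alpha^2(1+|t|)^{-3})$, and $|\tilde f_b|\rho$ has bounded integrals over the parts of unit intervals outside $W$. So dropping $R_a$, and likewise $\tilde R_b$, costs $O(\alpha^2|\log\alpha|)$. The remaining integrand is $O(\alpha)$ on the wells, so restoring them costs $O(\alpha^2)$. By \eqref{eq:measure},
$$
\int\frac{\rho\,dt}{(t-y_a)(t-y_b)}=0,\qquad\int\frac{\rho\,dt}{(t-y_a)^2(t-y_b)}=\frac1{D_a(y_a-y_b)} .
$$
Hence the pair $(a,b)$ contributes
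$$
\alpha\,\frac{D_b\tilde c_b\res g_a}{y_a-y_b}+\alpha\,\frac{D_ac_a\res\tilde g_b}{y_b-y_a}+O(\alpha^2|\log\alpha|).
$$
Summing over all pairs gives \eqref{eq:exp}.

Finally, let $\tilde g_a=ug_a'$. By Cauchy's estimates, the bounds used for $\res\tilde g_a$ and for $|u|\ge2$ hold with $\|g_a\|$ in place of $\|\tilde g_a\|$. On $1<|u|<2$, the terms $I(\tilde g_a)$ and $(g_a,\tilde g_a)$ were kept exactly. In the remainders, $\tilde g_a$ is integrated over this zone only against $u$ times a function coming from another well. Such a function is analytic near $y_a$, and its derivative in $u$ obeys the bound used for the function itself. One integration by parts replaces $\|\tilde g_a\|$ by $\|g_a\|_*$ in these terms.
\end{proof}

\section{Discretization}\label{app:disc}

\begin{proof}[Proof of Lemma \ref{lem:disc}]
We use the subscript $\nu$ for $\D_\nu$. Let $z^\nu\to z$. By the smoothness of $\Phi_\nu$, we may assume that no coordinate of $z^\nu$ is one of the $t_j$. It suffices to prove convergence along a subsequence of an arbitrary subsequence.

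Write the maximizer at $z^\nu$ as $f_\nu=P_\nu/Q_\nu$, where $Q_\nu$ is the multiple of $Q_{z^\nu}$ with unit coefficient norm. Its roots are real, so $|Q_\nu(\zeta)|$ is bounded below. Using the points $t_j$ in a fixed interval outside $W$, and the inequality $J_\nu(f_\nu)\ge0$, we get
$$
c\|P_\nu\|^2\le\langle f_\nu,f_\nu\rangle_\nu\le2\ell_\nu(f_\nu)\le C\|P_\nu\|,
$$
where $\|P_\nu\|$ is the coefficient norm and $c,C>0$ do not depend on $\nu$. So the $P_\nu$ are bounded. Along a subsequence, $f_\nu$ converges to a rational function $f$, locally uniformly in $\mathbb C$ away from the $z_i$.

Passing to the limit on compact sets that avoid the $z_i$ gives $\langle f,f\rangle\le\liminf\langle f_\nu,f_\nu\rangle_\nu<\infty$. The density $\rho$ is bounded below on the closed set $\R\setminus W$. Hence $f$ has no pole in this set and vanishes at infinity, so $f\in\mathcal R(z)$. Consequently
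$$
\limsup\Phi_\nu(z^\nu)\le J(f)\le\Phi(z).
$$

Conversely, let $Q^W=\prod(t-z_i)$ and $Q^W_\nu=\prod(t-z_i^\nu)$, both products being taken over the indices with $z_i\in W$. Let $P/Q^W$ be the maximizer in $\mathcal R(z)$, and put $f^*_\nu=P/Q^W_\nu$. Convergence of Riemann sums gives $J_\nu(f_\nu^*)\to\Phi(z)$. Therefore $\Phi_\nu(z^\nu)\to\Phi(z)$, $f=P/Q^W$, and
\begin{equation}\label{eq:strong}
\langle f_\nu-f_\nu^*,f_\nu-f_\nu^*\rangle_\nu=J_\nu(f_\nu)-J_\nu(f_\nu^*)\to0 .
\end{equation}
The convergence of the values holds for every convergent sequence $z^\nu$, and $[-\infty,\infty]^n$ is compact. It follows that $\Phi$ is continuous and that $\Phi_\nu\to\Phi$ uniformly.

For the derivatives, let $P^W_\nu/Q_\nu^W$ be the polar part of $f_\nu$ at the roots of $Q_\nu^W$. By Cauchy's formula, $P_\nu^W\to P$. Let $z_i\in W$. Moving $z_i^\nu$, while keeping $P_\nu^W$ and the other polar parts fixed, gives a family of competitors that is optimal at $z^\nu$. Hence
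$$
\partial_i\Phi_\nu(z^\nu)=2\ell_\nu(\dot f_\nu)-2\langle f_\nu,\dot f_\nu\rangle_\nu,\qquad\dot f_\nu=\frac{P_\nu^W}{(t-z_i^\nu)\,Q_\nu^W}.
$$
By \eqref{eq:strong}, we may replace $f_\nu$ by $f_\nu^*$ here, with an error tending to zero. The Riemann sums then converge to the corresponding formula for $\partial_i\Phi(z)$.
\end{proof}

\end{document}
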